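# Hotter Can Be Easier: Recovering Lossless Linear Recurrent Language Models from Very High-Temperature Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras et al. (2026) showed that high-temperature samples of a language model, which read as gibberish, identify the model in the infinite-data limit. We study the finite cost of this recovery for *lossless* linear recurrent models, whose transition matrices have all eigenvalues on the unit circle and whose states grow polynomially. When the temperature and the document length are polynomially large, the loss on high-temperature text bounds the logit error on **every** prompt of length at most $l$. The proof rests on a Remez-type inequality for noncommuting matrices. For orthogonal transitions whose state is observable from a bounded lookahead, we give a polynomial-time recovery algorithm that uses no prompts and no teacher logits. If learning parity with noise is hard, the same class cannot be learned efficiently from clean text. When dimension, vocabulary size and logit range are polylogarithmic, temperature $\tilde O(l)$ and document length $\tilde O(l^2)$ suffice. Among temperatures $T\ge2$, both thresholds are optimal up to logarithmic factors.

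## 1 Introduction

Language models are increasingly trained on text written by other language models, so the sampling temperature has become a property of the training data. Daras et al. (2026) examine an extreme case. They train a student on text sampled so hot that it looks meaningless, and the student writes English once its temperature is reset to one. They support this with an identifiability theorem: an exact minimizer of the population loss at any temperature matches the teacher at all temperatures.

Identifiability says little about cost. A meaningful prefix of length $l$ can have probability $e^{-\Omega(l)}$ in hot text, so the student is used on prefixes unlike any it has seen. For general policy classes and a related noise model, Sriraman et al. (2026) prove that offline learning is exponentially expensive in the horizon. We therefore ask: can a *polynomial* amount of gibberish determine how an expressive model behaves on meaningful text? Can it be more useful than clean text?

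Our starting point is that a recurrence which erases nothing cannot hide a direction of its state space from long random inputs. Measure the state in units of its own second moment under random text. On average, a random token barely stretches these coordinates. If every token preserves volume, then every token must be close to an isometry. Hence no short prompt, however carefully chosen, takes the state far outside its typical range.

Our contributions are as follows.

- **Worst-case control.** For lossless linear recurrent models, at polynomially large temperature and document length, the temperature-matching loss bounds the logit error on all prompts of length at most $l$ (Theorems 3.1 and 3.2). We assume no mixing, spectral gap, commutativity or coverage.
- **An efficient algorithm.** Orthogonal models that are observable from a bounded lookahead can be recovered on all such prompts in polynomial time (Theorem 3.4). From clean text, even learning their distribution is hard under a standard cryptographic assumption (Proposition 3.6).
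- **Matching thresholds.** For some of these models, at every $T\ge2$, polynomially many tokens suffice only if the temperature is $\tilde\Omega(l)$ and the documents have length $\tilde\Omega(l^2)$ (Theorem 3.5). The sample complexity is thus not monotone in temperature.

## 2 Background

**Notation.** Let $V$ be a vocabulary of size $v\ge2$. We write $|x|$ for the length of a string, $x_{\le t}$ for its prefix, and $\emptyset$ for the empty string. Norms are Euclidean or operator norms unless marked. A model has logits $g(\cdot\mid x)\in\mathbb R^V$, always centered to sum to zero. Their *range* is the largest entry minus the smallest. Text at temperature $T$ is generated token by token from $\mathrm{softmax}(g(\cdot\mid x)/T)$. *Clean* text has $T=1$.

**Linear recurrent models.** A model of dimension $d$ has a state $h(x)\in\mathbb R^d$ with

$$h(\emptyset)=h_0,\qquad h(xa)=A_ah(x)+b_a,\qquad g(\cdot\mid xa)=U_ah(x)+c_a,\qquad g(\cdot\mid\emptyset)=c_\emptyset .$$

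It is *lossless* if every eigenvalue of every $A_a$ has modulus one and $\|h(x)\|$ is bounded by a polynomial in $|x|$. For $B,\nu\ge1$, it has *growth* $(B,\nu)$ if $\|g(\cdot\mid x)\|\le B(1+|x|)^\nu$.

It is *orthogonal with scale $B\ge1$* if every $A_a$ is orthogonal, $\|h_0\|,\|b_a\|\le1$, and $\|U_a\|,\|c_a\|,\|c_\emptyset\|\le B$. Such a model is lossless with growth $(B,1)$.

Orthogonal models include linear unitary recurrent networks, permutation automata, and a layer of unnormalized linear attention. Lossless models also include constant-depth stacks of orthogonal layers with constant-degree polynomial couplings (Appendix A.2).

**Observability.** Fix $k\ge1$ and collect the logits after all short continuations:

$$z(x)=\big(g(\cdot\mid xw)\big)_{1\le|w|\le k}=Oh(x)+o\in\mathbb R^M,\qquad M\le2v^{k+1}.$$

The model is *$(k,\sigma)$-observable*, for $\sigma\in(0,1]$, if $\|Oh\|\ge\sigma\|h\|$ for all $h$. For example, an orthogonal model with $g(\cdot\mid x)=Uh(x)$ is $(1,\sigma)$-observable whenever $\|Uh\|\ge\sigma\|h\|$ for all $h$. This condition says nothing about which states the data visit.

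## 3 Method and Theoretical Results

**Problem setting.** We receive $N$ independent documents $x^{(1)},\dots,x^{(N)}$, sampled from a teacher at a known temperature $T$. We want its logits on all prompts of length at most $l$. Throughout,

$$\tau=32\,v\,(2d+1)\,l^2 .$$

### 3.1 The algorithm

Let the documents have length $L+k+1$. If $q(w)$ is the probability that the hot continuation of $x$ begins with $w$, then

$$g(y\mid xw)=T\Big(\log q(wy)-\frac1v\sum_{y'}\log q(wy')\Big).\tag{1}$$

A long prefix is typically seen only once, so (1) cannot be applied to counts. The first stage pools information across documents instead. Put $p_0=(2v)^{-(k+1)}$.

**Stage 1: estimating $z$ along the documents.** For $t=0,\dots,L$, let $W_i$ be the $k+1$ tokens following $x^{(i)}_{\le t}$, and do the following.

1. *Features.* If $t\le k$, all documents are active and $\phi_i$ is the one-hot vector of $x^{(i)}_{\le t}$. Otherwise put $s=t-k-1$ and start from the active set $\mathcal A_s$. Let $\phi_i$ be the tensor product of $(1,\hat z_{s,i})$ with the one-hot vector of the block of tokens $s+1,\dots,t$.
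2. *Trimming.* Let $\Phi$ have the active $\phi_i$ as rows, and let $H=\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top$. While some $H_{ii}>N^{-3/4}$, deactivate that document and recompute $H$.
3. *Pilot.* Read $\Theta\phi_i$ as a table of logits indexed by continuations of length $0,\dots,k$. At temperature $T$ it defines a law on $V^{k+1}$. Run projected online gradient descent in $\Theta$ on the log loss of the active $W_i$, over a Frobenius ball of sufficiently large polynomial radius. Let $\tilde q_i(w)$ be the larger of $p_0$ and the probability that $W_i$ begins with $w$, as predicted before $W_i$ is read.
4. *Correction.* Define $Y_i\in\mathbb R^M$ by (1), replacing each $\log q(w)$ by
$$\log\tilde q_i(w)+\frac{\mathbf 1[W_i\text{ begins with }w]}{\tilde q_i(w)}-1 .$$
Let $\hat z_{t,i}$ be row $i$ of $HY$. Deactivate documents with $\|\hat z_{t,i}\|>Z+1$, where $Z=B\sqrt M(1+L+k)$. The remaining documents form $\mathcal A_t$. Set $\hat z_{t,i}=0$ for all others.

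**Stage 2: fitting a nonexpanding recurrence.** Put $\kappa=2B^2M/\sigma^2$. Writing $a=x^{(i)}_{t+1}$ in each summand, minimize

$$\hat F=\frac1N\sum_{i}\sum_{t<L}\big\|P\hat z_{t+1,i}-Q_a\hat z_{t,i}-s_a\big\|^2\tag{2}$$

subject to $I\preceq P\preceq\kappa I$, $\;Q_a^\top P^{-1}Q_a\preceq P$ and $\|s_a\|\le3k\kappa^2$. By Schur complements this is a semidefinite program. Solve it to additive accuracy $N^{-1/10}$.

**Output.** Estimate $z(\emptyset)$ and $g(\cdot\mid\emptyset)$ by (1), using the empirical frequencies of document openings, raised to at least $p_0$. Define

$$\hat z(xa)=\hat A_a\hat z(x)+\hat b_a,\qquad \hat A_a=P^{-1}Q_a,\quad \hat b_a=P^{-1}s_a,$$

and let $\hat g(\cdot\mid xa)$ be the block of $\hat z(x)$ indexed by $a$, centered.

### 3.2 Theoretical analysis

#### 3.2.1 Random strings control all strings

The following inequality underlies all our upper bounds. Its token distribution may depend on the entire past, as it does in hot text. The proof is in Appendix A.1.

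**Theorem 3.1 (Noncommutative Remez-type inequality).** *Let $h(xa)=A_ah(x)$ be a lossless recurrence in $\mathbb R^d$. Generate tokens from any rule $r$ satisfying $|v\,r(a\mid x)-1|\le\delta\le1/2$ for all $a,x$. Let $X$ be the resulting string, stopped at an independent geometric length in $\{0,1,\dots\}$ with mean $n>0$. Put $D=d(1+4n\delta^2)$. Then for every linear function $f$ of the state and every string $x$,*

$$f(x)^2\le D\,\exp\!\Big(4|x|\sqrt{vD/n}\Big)\;\mathbb E f(X)^2 .$$

In particular, under uniform strings of mean length $16vdl^2$, we have $\max_{|x|\le l}f(x)^2\le e\,d\;\mathbb Ef(X)^2$.

#### 3.2.2 A converse to temperature contraction

Daras et al. bound the tempered KL divergence at a prefix by the squared range of the logit gap divided by $8T^2$. For lossless models we obtain a converse, in which the divergence is only *averaged* over hot prefixes.

Let $\mathrm{KL}_T(g\|g')$ be the divergence between the two models' laws on temperature-$T$ documents of length $L+1$. By the chain rule, this is their temperature-matching loss with prefixes drawn from the tempered teacher. It is also the excess cross-entropy on hot text.

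**Theorem 3.2 (Stable recovery on every prompt).** *Let $g,g'$ be lossless models of dimension at most $d$ and growth $(B,\nu)$. Let $L\ge8\nu\tau$, and let $R\ge1$ bound the logit range of both models on prefixes of length at most $L$. If $T\ge4R\sqrt\tau$, then*

$$\max_{|x|\le l}\|g(\cdot\mid x)-g'(\cdot\mid x)\|^2\le4vT^2\,\mathrm{KL}_T(g\|g')+\eta_L,\qquad \eta_L=\tau B^2(L+2)^{2\nu}e^{-L/(2\tau)} .$$

One may always take $R=2B(1+L)^\nu$, so the required temperature is polynomial for fixed $\nu$. Observability is not needed. The theorem applies directly to ordinary training on hot text.

**Corollary 3.3.** *Let $\Pi$ be a finite class of models satisfying the hypotheses of Theorem 3.2 and containing the teacher $g$. Let $\hat g\in\Pi$ minimize the temperature-$T$ cross-entropy on $N$ hot documents of length $L+1$. With probability at least $0.9$,*

$$\max_{|x|\le l}\|\hat g(\cdot\mid x)-g(\cdot\mid x)\|^2\le8vTR(L+1)\sqrt{\frac{2\log(10|\Pi|)}N}+\eta_L .$$

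Both proofs are in Appendix A.2.

#### 3.2.3 Recovery in polynomial time

**Theorem 3.4 (Efficient recovery).** *Let the teacher be orthogonal with scale $B$ and $(k,\sigma)$-observable, and let $\varepsilon\in(0,1)$. Suppose*

$$L\ge C\tau\log\frac{\tau Bv^k}{\sigma\varepsilon},\qquad T\ge4R\sqrt\tau,$$

*where $C$ is an absolute constant and $R\ge1$ bounds the logit range on prefixes of length at most $L+k$. Then, with $N$ and running time polynomial in $(L,T,v^k,B,1/\sigma,1/\varepsilon)$, the algorithm of Section 3.1 satisfies*

$$\max_{|x|\le l}\|\hat g(\cdot\mid x)-g(\cdot\mid x)\|\le\varepsilon$$

*with probability at least $0.9$.*

The proof is in Appendix A.3. Running time counts real arithmetic operations, including $\exp$ and $\log$. As a consequence, for every prompt and every decoding temperature $T'>0$, the two models' generations up to total length $l$ are within total variation $l\varepsilon/T'$.

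#### 3.2.4 Limits of learning from tempered text

Very hot and very long documents are both needed.

**Theorem 3.5 (Temperature and length thresholds).** *There is an absolute $c>0$ with the following property. For every odd $d\ge3$ and all large $l$, there are two orthogonal, $(1,1/\sqrt2)$-observable models of dimension $d$, with $v=d+6$, scale $\mathrm{poly}(d)$ and logit range $O(\log d)$, such that:*

*(a) their laws on clean documents of length $l$ are at total variation distance at least $0.8$;*

*(b) for every $T\ge2$, telling them apart with probability $2/3$ from $N$ temperature-$T$ documents of length $L$ requires*

$$NL\ge c\,\exp\!\Big(c\min\Big\{d,\ \frac lT+\frac{l^2}L\Big\}\Big).$$

Take $d=\Theta(\log^2l)$. The lower bound is superpolynomial if $2\le T\le l/\log^2l$, or if $T\ge2$ and $L\le l^2/\log^2l$. For these parameters, Theorem 3.4 succeeds with $T=\tilde O(l)$ and $L=\tilde O(l^2)$.

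Taking $d=\Theta(l)$ gives a pair that needs one document at $T=1$, $e^{\Omega(l)}$ tokens at $T=2$, and polynomially many tokens at a polynomially large temperature.

Finally, we compare with clean text and examine the structural assumptions. An algorithm *learns the clean law* if, with probability $2/3$, it outputs an efficiently computable next-token predictor whose law on length-$l$ documents is within total variation $0.01$ of the teacher's. The assumptions LPN (learning parity with noise) and LWR (learning with rounding, with polynomial modulus) are stated in Appendix A.4.

**Proposition 3.6.**

*(a) Under LPN, no polynomial-time algorithm learns the clean law of orthogonal $(1,1/\sqrt2)$-observable models from clean text. Under LWR, this remains true when the exact logits at every position of that text are supplied.*

*(b) Without observability, under LPN, no polynomial-time algorithm learns the clean law of orthogonal models from text at any polynomially bounded temperature $T\ge1$.*

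*(c) If orthogonality is weakened to $\|A_a\|\le1$, learning the clean law of $(1,1/\sqrt2)$-observable models with $d,v,B\le\mathrm{poly}(l)$ requires $e^{\Omega(\sqrt l)}$ documents at every $T\ge6$, whatever their length.*

Theorem 3.5 and Proposition 3.6 are proved in Appendix A.4.

## 4 Related Work

The problem and the training loss come from Daras et al. (2026), whose recovery theorem concerns exact population minimizers. Sriraman et al. (2026) overcome their exponential offline bound by querying the expert interactively. We keep the data passive and use the structure of the model.

Our models are time-invariant versions of the input-switched affine networks that Golowich, Liu and Shetty (2025a,b) relate to low logit rank. They learn a broader class, in total variation, using adaptive logit queries. Spectral methods use passive data but assume conditioning on the side of both pasts and futures (Hsu, Kakade and Zhang, 2012; Rabusseau, Li and Precup, 2019). Yau et al. (2024) obtain out-of-distribution guarantees for linear attention under an eigenvalue condition on the data. Theorem 3.1 removes the need for such a condition for lossless recurrences. Exact identification from one favorable input distribution has an early precedent in Goldman, Kearns and Schapire (1993).

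For a single unitary matrix, Theorem 3.1 is a pointwise inequality for exponential sums, of the kind proved by Chen, Kane, Price and Song (2016) and Erdélyi (2017). For permutation matrices, it reflects the fast exploration of Eulerian digraphs (Boczkowski, Peres and Sousi, 2018). Kalavasis, Zadik and Zampetakis (2024) prove transfer inequalities for low-degree polynomials, whereas our functions can have degree equal to the string length. Determinant arguments on finite-dimensional function spaces also appear in Kleiner (2010).

The algorithm borrows forward training of predictive states (Sun et al., 2016), outlier removal (Dunagan and Vempala, 2004), classical one-step bias correction, and stability constraints in system identification (Lacy and Bernstein, 2003). Proposition 3.6(a,b) adapts the noisy-parity automaton of Kearns et al. (1994).

## 5 Conclusion and Future Work

For lossless linear recurrent models, sufficiently hot and long text determines the model on all short prompts at polynomial cost. For observable orthogonal models it does so efficiently, which clean text cannot do under LPN.

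The temperatures involved are far above those in the experiments of Daras et al., and Theorem 3.5 shows that this is unavoidable in the worst case. Our upper bounds do not cover softmax attention or forget gates, and the algorithm's polynomial exponents are large. It remains open which properties of trained models permit recovery at constant temperature.

## Appendix A: Theory

We use one standard identity. For centered logit vectors $g,g'$, let $\pi_s=\mathrm{softmax}(((1-s)g+sg')/T)$. Taylor's formula gives

$$\mathrm{KL}(\pi_0\|\pi_1)=\frac1{T^2}\int_0^1(1-s)\operatorname{Var}_{\pi_s}(g-g')\,ds\le\frac{\|g-g'\|^2}{2T^2}.\tag{3}$$

If both ranges are at most $T/4$, every entry of $\pi_s$ is at least $1/(2v)$. Since $g-g'$ is centered, this gives

$$\|g-g'\|^2\le4vT^2\,\mathrm{KL}(\pi_0\|\pi_1).\tag{4}$$

### A.1 Proof of Theorem 3.1

Put $\gamma=n/(n+1)$, so that $\Pr(|X|=t)=(1-\gamma)\gamma^t$. The matrix $G=\mathbb E[h(X)h(X)^\top]$ is finite by polynomial growth. Every string has positive probability, so the range of $G$ is the span of all states. This span is invariant under each $A_a$.

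Restrict to this span, and let $d_0\le d$ be its dimension. The case $d_0=0$ is trivial. The eigenvalues of the restrictions still have modulus one, so $|\det A_a|=1$. Change basis so that $G=I$, which preserves determinants. By Cauchy–Schwarz,

$$f(x)^2\le\|h(x)\|^2\,\mathbb Ef(X)^2 .\tag{5}$$

Define $G_a=\mathbb E[r(a\mid X)h(X)h(X)^\top]$. Then $\sum_aG_a=I$ and $(1-\delta)I\preceq vG_a\preceq(1+\delta)I$. Memorylessness of the geometric length gives

$$I=(1-\gamma)h_0h_0^\top+\gamma\sum_aA_aG_aA_a^\top .$$

Take traces, subtract $\gamma d_0$, and divide by $1-\gamma$:

$$d_0=\|h_0\|^2+n\sum_a\operatorname{tr}\big((A_a^\top A_a-I)G_a\big)=\|h_0\|^2+\frac nv\sum_{a,i}c_{a,i}(u_{a,i}^2-1).\tag{6}$$

Here $u_{a,i}$ are the singular values of $A_a$. The numbers $c_{a,i}\in[1-\delta,1+\delta]$ are the diagonal entries of $vG_a$ in a basis of right singular vectors of $A_a$.

For each $a$, volume preservation gives $\sum_i(u_{a,i}-1)\ge\sum_i\log u_{a,i}=0$. Moreover, whenever $|c-1|\le\delta\le1/2$,

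$$c(u^2-1)-2(u-1)=c(u-1)^2+2(c-1)(u-1)\ge\tfrac14(u-1)^2-4\delta^2 .$$

Inserting both facts in (6) yields

$$\|h_0\|^2+\frac n{4v}\sum_{a,i}(u_{a,i}-1)^2\le d_0(1+4n\delta^2)\le D .$$

Thus $\|h_0\|^2\le D$ and $\|A_a\|\le1+2\sqrt{vD/n}$ for every $a$. It follows that $\|h(x)\|^2\le D\exp(4|x|\sqrt{vD/n})$, and (5) finishes the proof. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma A.1.** *Let $X_1X_2\cdots$ be temperature-$T$ text from a model with logit range at most $R$ on prefixes shorter than $L$, where $T\ge4R\sqrt\tau$ and $L\ge8\nu\tau$. Let $f_a$, $a\in V$, be vector-valued affine functions of the state of a lossless recurrence of dimension at most $2d$, with $\|f_a(x)\|\le C_0(2+|x|)^\nu$. Then for all $a$ and all $|x|\le l$,*

$$\|f_a(x)\|^2\le\sum_{t<L}\mathbb E\|f_{X_{t+1}}(X_{\le t})\|^2+\frac\tau4C_0^2(L+2)^{2\nu}e^{-L/(2\tau)} .$$

*Proof.* Append a constant coordinate to the state. The recurrence becomes linear and remains lossless, with dimension at most $d'=2d+1$. Replace the tokens after the $L$-th by uniform ones.

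The resulting token rule has $\delta\le e^{R/T}-1\le1/(2\sqrt\tau)$. Apply Theorem 3.1 with $n=\tau$ to each coordinate of $f_a$. Then $D\le2d'$ and $4l\sqrt{vD/\tau}\le1$, so

$$\|f_a(x)\|^2\le2ed'\sum_{t\ge0}(1-\gamma)\gamma^t\,\mathbb E\|f_a(X_{\le t})\|^2,\qquad\gamma=\frac\tau{\tau+1}.$$

For $t<L$, the next token is $a$ with conditional probability at least $1/(2v)$. Hence $\mathbb E\|f_a(X_{\le t})\|^2\le2v\,\mathbb E\|f_{X_{t+1}}(X_{\le t})\|^2$. The resulting coefficient is at most $4ed'v/\tau\le1$.

For $t\ge L$, the condition $L\ge8\nu\tau$ gives

$$(2+t)^{2\nu}\le(L+2)^{2\nu}e^{2\nu(t-L)/L}\le(L+2)^{2\nu}\Big(1+\frac1{2\tau}\Big)^{t-L}.$$

Summing the geometric series, these terms contribute at most $4ed'C_0^2(L+2)^{2\nu}\gamma^L$. Finally, $4ed'\le\tau/4$ and $\gamma\le e^{-1/(2\tau)}$. ∎

*Proof of Theorem 3.2.* The function $f_a(x)=g(\cdot\mid xa)-g'(\cdot\mid xa)$ is affine in the pair of states. Apply Lemma A.1 with $C_0=2B$. By (4) and the chain rule, the sum in the lemma is at most $4vT^2\mathrm{KL}_T(g\|g')$. The empty prompt is covered by (4) directly. ∎

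*Proof of Corollary 3.3.* Every hot token probability lies in $[e^{-R/T}/v,\,e^{R/T}/v]$. So the log-likelihood ratio of the teacher to any member of $\Pi$, on one document, is at most $b=2R(L+1)/T$ in absolute value. Its empirical mean is nonpositive for $\hat g$. Hoeffding's inequality and a union bound give $\mathrm{KL}_T(g\|\hat g)\le b\sqrt{2\log(10|\Pi|)/N}$ with probability at least $0.9$. Apply Theorem 3.2. ∎

**Stacks are lossless.** Consider $J$ layers with

$$s^j(xa)=Q_a^js^j(x)+\pi_a^j\big(s^1(x),\dots,s^{j-1}(x)\big),$$

where each $Q_a^j$ is orthogonal. Suppose that the maps $\pi^j_a$ and the logits $g(\cdot\mid xa)$ are polynomials of degree at most $p\ge1$ in the states at $x$.

Give layer $j$ the weight $w_j=(p+1)^{j-1}$, and let $h$ list the monomials of weighted degree at most $\nu=pw_J$. Since $\pi^j_a$ has weighted degree below $w_j$, each token acts linearly on $h$, by a matrix that is block triangular in weighted degree. Its diagonal blocks are orthogonal substitutions. These preserve the Gaussian inner product on polynomials, so their eigenvalues have modulus one. Induction on $j$ gives $\|s^j(x)\|=O((1+|x|)^{w_j})$. The stack is therefore lossless, with dimension polynomial in its width for fixed $J$ and $p$.

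### A.3 Proof of Theorem 3.4

Below, $K$ denotes a quantity bounded by a fixed polynomial in $(L,T,v^k,B,1/\sigma)$. It may change between lines and never depends on $N$. Write $z_{t,i}$ and $h_{t,i}$ for the true values at $x^{(i)}_{\le t}$. We have

$$\|O\|\le B\sqrt M,\qquad\|O^+\|\le1/\sigma,\qquad O^+O=I,\qquad\|o\|\le Bk\sqrt M,\qquad\|z_{t,i}\|\le Z .$$

**Lemma A.2.** *If $N$ exceeds a fixed polynomial, then with probability at least $0.97$, simultaneously for all $t\le L$,*

$$\frac1N\sum_i\|\hat z_{t,i}-z_{t,i}\|^2\le KN^{-1/5}.$$

*Proof.* For a matrix with rows indexed by documents, let $\|\cdot\|_N$ be its Frobenius norm divided by $\sqrt N$. For the analysis only, put $\hat h_{t,i}=O^+(\hat z_{t,i}-o)$. Let $e_t=\|\hat h_t-h_t\|_N$, computed over $\mathcal A_t$, and put $e_s=0$ for $s<0$.

Fix $t$, let $s=t-k-1$, and condition on the first $t$ tokens of all documents. This determines the features, the trimmed set, $H$ and $e_s$. The blocks $W_i$ are conditionally independent. Their laws $q_i$ give probability at least $p_0$ to each word of length at most $k+1$.

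*A comparator.* For $t>k$, run the true model from the state $\hat h_{s,i}$ through tokens $s+1,\dots,t$. Let $h_i^\circ$ be the resulting state. For $t\le k$, use the true run from $h_0$. Orthogonality gives $\|h^\circ-h_t\|_N\le e_s$.

Both $Oh^\circ_i+o$ and the table of continuation logits of this run are linear in $\phi_i$, with coefficient matrices of Frobenius norm at most $K$. We take this bound as the pilot's radius. The tables differ from the true ones by at most $Ke_s$ in $\|\cdot\|_N$.

*The pilot.* Online gradient descent on a ball of radius $K$, with at most $N$ convex $K$-Lipschitz losses, has regret $O(K^2\sqrt N)$ (Zinkevich, 2003). Our losses qualify because $\|\phi_i\|\le Z+2$.

Take expectations and bound the comparator's divergence using (3) and the chain rule. The expected sum of the divergences from $q_i$ to the pilot's laws is at most $K(\sqrt N+Ne_s^2)$. Raising a prediction to $p_0$ only brings it closer to $q_i(w)$. Hence Pinsker's inequality gives, for each $w$,

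$$\mathbb E\sum_i\big(q_i(w)-\tilde q_i(w)\big)^2\le K(\sqrt N+Ne_s^2).\tag{7}$$

*The correction.* Given the earlier blocks, the corrected logarithm has mean $\log\tilde q+q/\tilde q-1$. Its bias satisfies

$$0\le\frac q{\tilde q}-1-\log\frac q{\tilde q}\le\frac{(q-\tilde q)^2}{q\tilde q}\le\frac{(q-\tilde q)^2}{p_0^2}.$$

Thus $Y_i=z_{t,i}+\beta_i+\xi_i$, where the $\xi_i$ are martingale differences of norm at most $K$. By (7), $\mathbb E\sum_i\|\beta_i\|\le K(\sqrt N+Ne_s^2)$.

*Smoothing.* Write the matrix with rows $Oh_i^\circ+o$ as $\Phi\Gamma$, with $\|\Gamma\|_F\le K$. Then

$$HY-z_t=-(I-H)(h_t-h^\circ)O^\top+\omega,\qquad\omega=-(I-H)\Phi\Gamma+H\xi+H\beta .\tag{8}$$

We bound the three parts of $\omega$.

- The operator norm of $(I-H)\Phi=\Phi(I+\Phi^\top\Phi)^{-1}$ is at most $1/2$.
- Orthogonality of martingale differences gives $\mathbb E\|H\xi\|_F^2\le K\operatorname{tr}H\le K$, since $\Phi$ has at most $K$ columns.
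- Column $i$ of $H$ has squared norm at most $H_{ii}\le N^{-3/4}$, so $\|H\beta\|_F\le N^{-3/8}\sum_i\|\beta_i\|$.

Together these give $\mathbb E\|\omega\|_N\le K(N^{-3/8}+N^{1/8}e_s^2)$. By Markov's inequality and a union bound, $\|\omega\|_N$ obeys this bound, with a larger $K$, for all $t\le L$ with probability at least $0.97$.

Multiply (8) on the right by $(O^+)^\top$. Since $0\preceq H\preceq I$,

$$e_t\le e_s+K\big(N^{-3/8}+N^{1/8}e_s^2\big).$$

The coefficient of $e_s$ is one, so errors do not compound geometrically. For $N\ge(2K(L+1))^8$, induction gives $e_t\le2K(t+1)N^{-3/8}\le N^{-1/4}$. By (8), $\|HY-z_t\|_N\le KN^{-1/4}$.

*Deactivated documents.* Each trimming step multiplies $\det(I+\Phi^\top\Phi)$ by $1-H_{ii}\le1-N^{-3/4}$. The logarithm of this determinant lies between $0$ and $K\log N$. So at most $KN^{3/4}\log N$ documents are trimmed at each $t$.

A document removed in step 4 has error above one, so at most $KN^{1/2}$ are removed there. In total at most $KN^{4/5}$ documents are inactive, and each contributes squared error at most $Z^2$. This proves the lemma. ∎

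**The true recurrence is feasible.** Define

$$\bar A_a=OA_aO^+,\qquad\bar b_a=Ob_a+o-\bar A_ao,\qquad\bar P=B^2M\,(O^+)^\top O^++(I-OO^+).$$

Then $z(xa)=\bar A_az(x)+\bar b_a$. Also $I\preceq\bar P\preceq\kappa I$, $\;\bar A_a^\top\bar P\bar A_a\preceq\bar P$ and $\|\bar b_a\|\le3k\kappa$. Hence $(\bar P,\bar P\bar A_a,\bar P\bar b_a)$ is feasible for (2).

**The residual is small on hot text.** Let $F$ be the population version of (2), with the true vectors $z$. It vanishes at the feasible point just constructed.

On the feasible set, $F$ is a linear combination of at most $K$ moments, with coefficients at most $K$. These are the second moments of $\big(1,z(X_{\le t}),z(X_{\le t+1})\big)\mathbf 1[X_{t+1}=a]$. Chebyshev's inequality, Lemma A.2 and Cauchy–Schwarz show that, with probability at least $0.94$, their counterparts in $\hat F$ are all accurate to $KN^{-1/10}$.

Thus $|F-\hat F|\le KN^{-1/10}$ uniformly, and the computed solution has $F\le KN^{-1/10}$. Define its residuals

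$$f_a(x)=z(xa)-\hat A_az(x)-\hat b_a .$$

Since $P\succeq I$, we get $\sum_{t<L}\mathbb E\|f_{X_{t+1}}(X_{\le t})\|^2\le KN^{-1/10}$ for a fresh hot document $X$.

**The residual is small on every prompt.** Each $f_a$ is affine in the teacher's state. We have $\|\hat A_a\|\le\sqrt\kappa$, $\|\hat b_a\|\le3k\kappa^2$ and $\|z(x)\|\le\sqrt\kappa(1+|x|+k)$. Therefore $\|f_a(x)\|\le7k\kappa^2(2+|x|)$. Lemma A.1 with $\nu=1$ gives

$$\max_{a,\,|x|\le l}\|f_a(x)\|^2\le KN^{-1/10}+13\tau k^2\kappa^4(L+2)^2e^{-L/(2\tau)} .$$

By the assumption on $L$, and for polynomially large $N$, this is at most $\varepsilon^2/(4\kappa l^2)$.

**Propagation.** The error satisfies $z(xa)-\hat z(xa)=\hat A_a(z(x)-\hat z(x))+f_a(x)$. Each $\hat A_a$ is nonexpanding in the norm $\|P^{1/2}\cdot\|$. Hence, for $|x|\le l$,

$$\|z(x)-\hat z(x)\|\le\sqrt\kappa\,\|z(\emptyset)-\hat z(\emptyset)\|+\varepsilon/2 .$$

By Chebyshev's inequality and (1), the initial estimates have error at most $KN^{-1/2}$ with probability at least $0.97$. Centering cannot increase the logit error. Increasing $N$ by a polynomial factor completes the proof. ∎

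### A.4 Proofs of Theorem 3.5 and Proposition 3.6

We specify logits before centering.

**Probe tokens.** Take a model with $d\ge2$ whose state coordinates lie in $[-1,1]$. Add tokens $?_1,\dots,?_d$ that leave the state unchanged. Give each the logit $-\rho$, except that directly after $?_j$ the logit of $?_1$ is $-\rho+h_j$.

After $?_j$, the logits of $?_1$ and $?_2$ differ by $h_j$. So $\|U_{?_j}h\|^2\ge h_j^2/2$, and the enlarged model is $(1,1/\sqrt2)$-observable. In all constructions below, the other logits depend only on the current state, so probes do not alter the relative probabilities of the other tokens.

*Proof of Theorem 3.5.* Write $d=2J+1$. Let $m$ be a multiple of six and put $\theta=\pi/m$. An integer counter $s$ starts at zero. Two tokens increase it by one, two decrease it by one, and two leave it fixed. The state is

$$h=(J+1)^{-1/2}\big(1,\cos\theta s,\sin\theta s,\dots,\cos J\theta s,\sin J\theta s\big),$$

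on which every token acts orthogonally. The function $\psi(s)=((1-\cos\theta s)/2)^J$ is linear in $h$. For $b\in\{-1,1\}$, assign logits as follows.

| Tokens | Logits |
|---|---|
| two increments | $1-\frac13\sin\theta s$ and $-1-\frac13\sin\theta s$ |
| two decrements | $0$ and $0$ |
| two neutral tokens | $5b\,\psi(s)$ and $-5b\,\psi(s)$ |

Add probes with $\rho=5+\log d$. The stated bounds on $v$, scale and range follow. At temperature $T$, the odds of an increment against a decrement are

$$\cosh(1/T)\,\exp\!\Big(-\frac{\sin\theta s}{3T}\Big).\tag{9}$$

*(a)* At $T=1$, these odds exceed $1.1$, and the counter moves with probability bounded below by an absolute constant. By Azuma's inequality it reaches $m$ within $C_1m$ steps with probability $1-o(1)$, for an absolute $C_1$. Choose $m=\Theta(l)$ with $C_1m<l$.

At $s=m$ we have $\psi=1$, and the neutral token favored by $b$ has probability above $0.96$. So the token following the first visit to $m$ reveals $b$ with probability at least $0.9$. The corresponding events for the two values of $b$ are disjoint, which proves (a).

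*(b)* Let $T\ge2$ and $m/3\le|s|\le m/2$. Then $|\sin\theta s|\ge\sqrt3/2$ and $0\le\log\cosh(1/T)\le1/(4T)$. By (9), the odds of increasing $|s|$ against decreasing it are at most $r=e^{-1/(26T)}$. In this zone both $r^{-|s|}$ and $|s|$ are therefore supermartingales.

Starting from $|s|=m/3$, the probability of reaching $m/2$ without leaving the zone is at most $r^{m/6}$, by optional stopping. The probability of doing so within $L$ steps is also at most $e^{-m^2/(72L)}$, by the maximal form of Azuma's inequality. Each document has at most $L$ starting times for such a crossing.

While $|s|\le m/2$, we have $\psi(s)\le2^{-J}$. By (3) and Pinsker's inequality, the two next-token laws are then within total variation $4\cdot2^{-J}$. Coupling token by token, the two datasets are within total variation

$$NL\Big(4\cdot2^{-J}+\min\big\{e^{-m/(156T)},\,e^{-m^2/(72L)}\big\}\Big).$$

A test that succeeds with probability $2/3$ under both models forces this quantity to be at least $1/3$. This proves (b). ∎

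**Cryptographic assumptions.** For even $q$ and a uniform secret $s\in\mathbb Z_q^m$, let $\chi_s(x)$ indicate which half of $\mathbb Z_q$ contains $\langle s,x\rangle$. Consider pairs $(x,\chi_s(x))$ with $x$ uniform. Both assumptions say that any polynomial number of samples is indistinguishable from uniform in polynomial time.

- LPN takes $q=2$ and flips each label independently with probability $1/4$.
- LWR takes some even $q=\mathrm{poly}(m)$ and leaves the labels unchanged (Banerjee, Peikert and Rosen, 2012).

Either assumption is violated by an efficient algorithm that, with probability $2/3$, outputs a predictor of $\chi_s$ with accuracy $0.85$, since the predictor can be tested on fresh samples.

*Proof of Proposition 3.6.* *(a)* Use tokens $\mathbb Z_q$ and one-hot states $(j,u)\in\{0,\dots,m\}\times\mathbb Z_q$, starting from $(0,0)$. For $j<m$, all logits are zero and token $a$ leads to $(j+1,u+s_{j+1}a)$. At $(m,u)$, tokens in the same half as $u$ have logit one, the others have logit zero, and every token leads to $(0,u)$.

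Each token permutes the states, so the model is orthogonal. Add probes with $\rho=m$. All parameters are polynomial in $m$, and polynomially many clean tokens contain a probe only with negligible probability.

Without probes, a document consists of uniform blocks in $\mathbb Z_q^m$, each followed by one label token. The label token's law depends only on $\chi_s$ of the sum of the blocks so far. These partial sums are independent and uniform.

For $q=2$, the label is flipped with probability $1/(1+e)>1/4$, so documents can be simulated from LPN samples by adding noise. From LWR samples one can simulate the documents together with all their logits.

Take $l=m+1$ and suppose the learner is within total variation $0.01$. By the triangle inequality, its conditional law of the last token is within $0.02$ on average over the teacher's prefixes. Predict the half to which it gives more mass. The correct half has true mass $e/(1+e)-o(1)$, so a wrong prediction forces conditional distance at least $0.2$. The prediction therefore has accuracy at least $0.9-o(1)$, a contradiction.

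*(b)* Use the same model with $q=2$ and no probes. At temperature $T\ge1$, the label noise is $1/(1+e^{1/T})>1/4$, so the same reduction applies.

*(c)* Let $e_0,\dots,e_m$ be a basis and start at $e_0$. Token $+$ sends $e_j$ to $e_{j+1}$ for $j<m$ and sends $e_m$ to zero. Token $-$ sends everything to zero. Both matrices have norm at most one.

The logits of $(+,-)$ are $(5b,-5b)$ at $e_m$, where $b\in\{-1,1\}$, and $(0,-3\log m)$ at every other reachable state. Add probes with $\rho=3\log m$ and take $l=m+1$.

A clean document starts with $m$ plus signs with probability $1-o(1)$, so learning the clean law determines $b$. At $T\ge6$, a document of any length reaches $e_m$ with probability at most

$$(1+m^{-3/T})^{-m}\le e^{-\sqrt m/2}.$$

The two models agree until this happens. Hence $N\ge e^{\sqrt m/2}/3$. ∎

## References

- Banerjee, Peikert, Rosen. Pseudorandom functions and lattices. EUROCRYPT 2012.
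- Boczkowski, Peres, Sousi. Sensitivity of mixing times in Eulerian digraphs. SIAM J. Discrete Math., 2018.
- Chen, Kane, Price, Song. Fourier-sparse interpolation without a frequency gap. FOCS 2016.
- Daras, Papachristou, Klivans, Torralba, Daskalakis. Ambient LLMs: Data-efficient supervised fine-tuning via temperature matching. arXiv:2611.23229, 2026.
- Dunagan, Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.
- Erdélyi. Inequalities for exponential sums. Sbornik: Mathematics, 2017.
- Goldman, Kearns, Schapire. Exact identification of read-once formulas using fixed points of amplification functions. SIAM J. Comput., 1993.
- Golowich, Liu, Shetty. Sequences of logits reveal the low rank structure of language models. arXiv:2510.24966, 2025a.
- Golowich, Liu, Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025b.
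- Hsu, Kakade, Zhang. A spectral algorithm for learning hidden Markov models. J. Comput. Syst. Sci., 2012.
- Kalavasis, Zadik, Zampetakis. Transfer learning beyond bounded density ratios. Preprint, 2024.
- Kearns, Mansour, Ron, Rubinfeld, Schapire, Sellie. On the learnability of discrete distributions. STOC 1994.
- Kleiner. A new proof of Gromov's theorem on groups of polynomial growth. J. Amer. Math. Soc., 2010.
- Lacy, Bernstein. Subspace identification with guaranteed stability using constrained optimization. IEEE Trans. Autom. Control, 2003.
- Rabusseau, Li, Precup. Connecting weighted automata and recurrent neural networks through spectral learning. AISTATS 2019.
- Sriraman, Liu, Hsu, Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
- Sun, Venkatraman, Boots, Bagnell. Learning to filter with predictive state inference machines. ICML 2016.
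- Yau, Akyürek, Mao, Tenenbaum, Jegelka, Andreas. Learning linear attention in polynomial time. arXiv:2410.10101, 2024.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
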